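\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{^{\intercal}}

\begin{document}
\title{Batch normalization creates spurious optima\\ exactly when $M-2$ divides $p-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch normalization has been claimed to bring the closest local optimum nearer to the initial weights. Dannemann and Junike (2025) refuted this claim with a single linear neuron and one batch of three samples. We ask what happens to such a neuron when a large learning set is split into many fixed batches. Let $p\ge2$ be the input dimension and $M\ge3$ the batch size, and let the data follow a Gaussian linear model. If $M-2$ does not divide $p-1$, then with probability tending to one there is a single local optimum up to scale, and the claimed bound is asymptotically an equality. If $M-2$ divides $p-1$, then spurious local optima persist however large the learning set is. With probability bounded away from zero, one of them lies in any prescribed neighborhood of the initial weights.\\
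\textbf{Keywords:} batch normalization, initialization, batch size, spurious local minima
\end{abstract}

\section{Introduction}

Batch normalization (BN), see \cite{IS}, standardizes the output of a neuron by its mean and standard deviation over a batch of samples. It changes the cost function, and with it the optima that training can reach.

According to \cite[Lemma 4.5]{STIM}, BN shortens the distance from the initial weights to the closest local optimum. The bound stated there is the distance to the ray through the optimum of the standard network. In \cite{DJ} it is shown that this ray need not be optimal after BN, and that the bound fails. The counterexample has one neuron, and its only batch is the entire learning set.

One may hope that a large learning set, divided into many batches, restores the picture behind the lemma: the BN optima should then form one ray, close to the ray through the standard optimum. We test this in linear regression with Gaussian data, where the expected BN cost does have a single optimal ray. For input dimension $p$ and batch size $M$, the picture turns out to be correct if and only if $M-2$ does not divide $p-1$. In particular, enlarging the batch by one sample can remove the spurious optima, and enlarging it once more can bring them back.

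The closest earlier results are the following. Least squares with BN is analyzed in \cite{Koh,CLS} with statistics taken over the whole distribution, in which case there are no spurious minima. That the BN objective depends on the choice of batches is pointed out in \cite{LL}. The cost of a fixed partition into batches is studied in \cite{WYS} as the objective of single-shuffle stochastic gradient descent. There BN acts on the inputs, so the cost is convex in the effective weights. For sufficiently regular losses, the empirical cost inherits the critical points of the expected cost, see \cite{MBM}. This can fail for nonsmooth losses, see \cite{WDJ}. Like \cite{WDJ,MS}, we count minima by the Kac--Rice method, for which we refer to \cite{AW}. To our knowledge, neither the local optima of a neuron followed by BN on many batches nor a divisibility condition of this kind has been studied before.

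Section \ref{sec:model} introduces the model and Section \ref{sec:main} states the results. In Section \ref{sec:div} we construct the spurious optima. In Section \ref{sec:nondiv} we bound their number and show that they are absent for all other batch sizes.

\section{A neuron with batch normalization}\label{sec:model}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\Sp$ for the unit sphere of $\R^p$ and $dw$ for its surface measure. We fix $p\ge2$, $M\ge3$ and $\theta\in\R^p\setminus\{0\}$, and put
\[
d=p-1,\qquad q=M-2.
\]
The number $K$ of batches tends to infinity. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$, $M$, $\theta$ and may change from line to line.

\begin{defn}
The \emph{learning set} consists of $N=KM$ independent samples $(\bar x^{(i)},\bar y^{(i)})$. Here $\bar x^{(i)}$ is standard Gaussian in $\R^p$, and $\bar y^{(i)}$ equals $\langle\theta,\bar x^{(i)}\rangle$ plus independent standard Gaussian noise. The \emph{batches} $\mathcal B_1,\dots,\mathcal B_K$ are consecutive blocks of $M$ indices.
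\end{defn}

Every nondegenerate centered Gaussian pair $(\bar x,\bar y)$ with $\E[\bar x\bar y]\ne0$ takes this form after a linear change of the inputs and a rescaling of the labels. Neither operation changes the number of optimal rays.

\begin{defn}
Let $\mu_b$ and $\sigma_b^2$ be the mean and the variance (with divisor $M$) of $\langle w,\bar x^{(i)}\rangle$ over $i\in\mathcal B_b$. For constants $\gamma>0$ and $\beta\in\R$, the \emph{standard cost} and the \emph{BN cost} are
\begin{align*}
\mathcal C(w)&=\sum_{i=1}^N\big(\langle w,\bar x^{(i)}\rangle-\bar y^{(i)}\big)^2,\\
\widehat{\mathcal C}(w)&=\sum_{b=1}^K\sum_{i\in\mathcal B_b}\Big(\gamma\frac{\langle w,\bar x^{(i)}\rangle-\mu_b}{\sigma_b}+\beta-\bar y^{(i)}\Big)^2 .
\end{align*}
The domain of $\widehat{\mathcal C}$ is the open set on which all $\sigma_b$ are positive. We denote the minimizer of $\mathcal C$ by $W^*$ and the set of local minimizers of $\widehat{\mathcal C}$ by $\widehat{\boldsymbol W}^*$.
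\end{defn}

Centering a batch projects it onto the orthogonal complement of $(1,\dots,1)$ in $\R^M$. In an orthonormal basis of this complement, the inputs and labels of batch $b$ become
\[
X_b\in\R^{(q+1)\times p},\qquad y_b=X_b\theta+e_b\in\R^{q+1},
\]
where all entries of the $X_b$ and $e_b$ are independent standard Gaussians. Since $\sigma_b=\|X_bw\|/\sqrt M$, expanding the square gives
\begin{equation}\label{eq:cost}
\widehat{\mathcal C}(w)=N\gamma^2+\sum_{i=1}^N(\bar y^{(i)}-\beta)^2-2\gamma\sqrt M\,F(w),
\end{equation}
where
\[
F=\sum_{b=1}^KF_b,\qquad F_b(w)=\frac{\langle y_b,X_bw\rangle}{\|X_bw\|}.
\]
The function $F$ is odd and invariant under positive scaling. Thus $\widehat{\boldsymbol W}^*$ is the union of the rays through the local maximizers of $F$ on $\Sp$.

\begin{defn}
For $O\subset\Sp$, let $n_K(O)$ be the number of points of $\widehat{\boldsymbol W}^*\cap O$, and let $n_K=n_K(\Sp)$. For $w\in\Sp$, let $m=m(w)=\theta-\langle\theta,w\rangle w$.
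\end{defn}

Next, we describe $F_b$ near a fixed $w\in\Sp$. Identify $w^\perp$ with $\R^d$ and put $\rho_b=\|X_bw\|$ and $\omega_b=\|X_b\|/\rho_b$. Choose an orthonormal basis of $\R^{q+1}$ that depends only on $X_bw$ and starts with $X_bw/\rho_b$. In this basis, split into blocks of sizes $1$ and $q$, write for $v\in w^\perp$
\[
X_b(w+v)=(\rho_b+\langle a_b,v\rangle,\;B_bv),\qquad e_b=(e_b',e_b''),\qquad y_b=(s_b,\eta_b).
\]

\begin{lem}\label{lem:local}
The following statements hold.
\begin{enumerate}
\item[(i)] The variables $\rho_b,a_b,B_b,e_b',e_b''$ are independent. The first has the $\chi_{q+1}$ distribution and the others are standard Gaussian. Moreover,
\[
s_b=\langle\theta,w\rangle\rho_b+\langle a_b,m\rangle+e_b',\qquad \eta_b=B_bm+e_b''.
\]
\item[(ii)] We have $F_b(w+v)=s_b+\langle g_b,v\rangle-\frac12\langle v,Q_bv\rangle+O(\|v\|^3)$ with
\[
g_b=\frac{B_b\T\eta_b}{\rho_b},\qquad Q_b=\frac{s_bB_b\T B_b}{\rho_b^2}+\frac{a_bg_b\T+g_ba_b\T}{\rho_b}.
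\]
In particular, $\langle v,Q_bv\rangle=0$ on $\ker B_b$, and $\E g_b=\kappa m$ with $\kappa=q\,\E[1/\rho_b]$.
\item[(iii)] On the ball $\|v\|\le1/(2\omega_b)$, the function $F_b(w+v)$ is smooth, and its derivative of order $i\in\{1,2\}$ is bounded by $C\|y_b\|\omega_b^i$. For $0\le r<q+1$, the moment $\E[(1+\|y_b\|)^2\omega_b^r]$ is bounded uniformly in $w$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $X_bw$ is independent of $e_b$ and of the restriction of $X_b$ to $w^\perp$, so (i) follows from rotation invariance. For (ii), put $z=B_bv/(\rho_b+\langle a_b,v\rangle)$ and expand $F_b(w+v)=(s_b+\langle\eta_b,z\rangle)(1+\|z\|^2)^{-1/2}$. On the ball in (iii) we have $\|X_b(w+v)\|\ge\rho_b/2$, and the $i$-th derivative of $x\mapsto x/\|x\|$ is at most $C\|x\|^{-i}$. The moment bound follows from H\"older's inequality, since $\E\rho_b^{-r}<\infty$ for all $r<q+1$.
\end{proof}

\section{Main result: the optima depend on divisibility}\label{sec:main}

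For initial weights $W_0$ with $\langle W_0,W^*\rangle>0$, the claim of \cite[Lemma 4.5]{STIM} is $D_K\le R_K$, where
\[
D_K=\operatorname{dist}\big(W_0,\widehat{\boldsymbol W}^*\big)^2,\qquad
R_K=\|W_0-W^*\|^2-\frac{\big(\|W^*\|^2-\langle W^*,W_0\rangle\big)^2}{\|W^*\|^2}.
\]
We first describe $\widehat{\boldsymbol W}^*$ and then compare the two sides.

\begin{thm}\label{thm:main}
Let $K\to\infty$.
\begin{enumerate}
\item[(a)] If $M-2$ does not divide $p-1$, then $\Pb(n_K=1)\to1$. The unique local optimum in $\Sp$ is $\theta/\|\theta\|+O_{\Pb}(K^{-1/2})$.
\item[(b)] If $p-1=j(M-2)$ with $j\in\mathbb N$, then for every open $O\subset\Sp$ and every $n\in\mathbb N$,
\[
\liminf_{K\to\infty}\Pb\big(n_K(O)\ge n\big)\ge\Pb\big(\mathrm{Poisson}(\Lambda)\ge n\big),\qquad
\Lambda=c\int_O\frac{dw}{\|m(w)\|^{j}} .
\]
The right-hand side is read as $1$ if $\Lambda=\infty$. For $\|\theta\|\le1$, the constant $c$ depends only on $p$ and $M$.
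\item[(c)] If $M\ge4$, then $\E n_K=O(1)$. If $M=3$, then $\Pb(n_K\ge c\log K)\to1$ and $\E n_K=O((\log K)^{p-1})$.
\end{enumerate}
\end{thm}

\begin{example}
For $p=13$, spurious optima persist exactly for the batch sizes $3$, $4$, $5$, $6$, $8$ and $14$. For $p=2$, they persist only for $M=3$, and then their expected number has exact order $\log K$. These are the dimension and the batch size used in \cite{DJ}.
\end{example}

Informally, the mechanism is as follows. The outputs on a batch are perfectly correlated with the labels when $X_bw$ is a positive multiple of $y_b$, which imposes $q$ linear equations on $w$. So $j$ batches single out one line precisely when $jq=d$. There are about $K^j$ such lines. On each of them, with probability about $K^{-j}$, all $j$ standard deviations are of order $1/K$. These $j$ batches then outweigh all the others locally. Fewer batches leave a direction of escape, and more batches are unlikely to be that degenerate at the same point.

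\begin{cor}\label{cor:init}
Fix $W_0\notin\R\theta$ with $\langle W_0,\theta\rangle>0$. Then $D_K/R_K\to1$ in probability if and only if $M-2$ does not divide $p-1$. If $M-2$ divides $p-1$, then for every $\varepsilon>0$,
\[
\liminf_{K\to\infty}\Pb(D_K<\varepsilon R_K)>0,
\]
and this lower limit tends to $1$ as $\theta$ tends to zero along a fixed ray.
\end{cor}

\begin{proof}
Expanding gives $R_K=\|W_0\|^2-\langle W_0,W^*\rangle^2/\|W^*\|^2$. Since $W^*\to\theta$ almost surely, $R_K$ converges to the squared distance from $W_0$ to the ray through $\theta$, which is positive. In case (a) of Theorem \ref{thm:main}, $D_K$ has the same limit. In case (b), take $n=1$ and let $O$ be a small cap around $W_0/\|W_0\|$. Then $\Lambda\ge c\|\theta\|^{-j}\int_Odw$.
\end{proof}

\begin{rem}
The additional optima are indeed spurious. Set $F_b=0$ where it is undefined. The $F_b$ are independent and identically distributed, almost surely continuous at each fixed point of the compact set $\Sp$, and bounded by the integrable variables $\|y_b\|$. Under these conditions the law of large numbers holds uniformly, see \cite[Lemma 2.4]{NM}:
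\[
\sup_{w\in\Sp}\big|F(w)/K-\E[\rho_1]\langle\theta,w\rangle\big|\to0\quad\text{in probability.}
\]
Hence an optimum near $W_0$ has almost the same cost per sample as $W_0$ itself.

Training $\gamma$ and $\beta$ does not remove these optima. By (\ref{eq:cost}), the local optima with $\gamma>0$ then correspond to the local maximizers of $F$ with $F>0$. So (a) remains true for them, and so does (b) whenever $\langle\theta,w\rangle>0$ on the closure of $O$.
\end{rem}

\begin{rem}
The theorem concerns a fixed partition into batches and, as in \cite{DJ,WYS}, BN without a constant added to $\sigma_b^2$. The optima in (b) occur where some $\sigma_b$ are of order $1/K$, and the constant $c$ may be small. We make no claim about how often gradient descent finds them.
\end{rem}

\section{Divisible case: BN creates spurious optima}\label{sec:div}

In this section $d=jq$. The first lemma controls the batches that do not take part in the construction.

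\begin{lem}\label{lem:rest}
Let $I$ be a set of $j$ batches, $w\in\Sp$ and $0<\ell\le K^{-3/4}$. With probability $1-o(1)$, uniformly in $w$ and $\ell$, the following holds for all $v\in w^\perp$ with $\|v\|\le\ell$: every $F_b(w+v)$ with $b\notin I$ is defined, and
\[
\Big|\sum_{b\notin I}\big(F_b(w+v)-F_b(w)\big)\Big|\le\kappa K\|m(w)\|\ell+\frac1{100}.
\]
\end{lem}

\begin{proof}
We use Lemma \ref{lem:local}(iii) with $r=3/2$. The probability that $\ell\omega_b>1/2$ for some $b\notin I$ is at most $CK\ell^{3/2}\le CK^{-1/8}$. Outside this event,
\[
|F_b(w+v)-F_b(w)-\langle g_b,v\rangle|\le C\|y_b\|(\ell\omega_b)^{3/2},
\]
and the sum of the right-hand sides has mean at most $CK^{-1/8}$. Independent centered real variables satisfy $\E|\sum Z_b|^{3/2}\le2\sum\E|Z_b|^{3/2}$, see \cite{vBE}. Applied to each coordinate, this gives $\ell\,\E\|\sum_{b\notin I}(g_b-\kappa m)\|\le C\ell K^{2/3}\le CK^{-1/12}$. Markov's inequality completes the proof.
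\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and of the lower bound in (c)]
Let $U=U_K$ be a Borel subset of an open hemisphere, with $\|m\|\ge K^{-1/(8j)}$ on $U$. For $w\in U$ put
\[
\ell(w)=\frac1{100\kappa K\|m(w)\|}\le\bar\ell:=\frac{K^{-1+1/(8j)}}{100\kappa}.
\]
For large $K$ we have $1/K\le\bar\ell\le K^{-3/4}$. Moreover,
\begin{equation}\label{eq:small}
(K\bar\ell)^{2j}\,\bar\ell^{1/2}\to0 .
\end{equation}

\emph{Step 1: the events.} Choose an orthonormal basis of $\R^{q+1}$ that depends only on $y_b$ and starts with $y_b/\|y_b\|$. In this basis, let $u_b\in\R^p$ be the first row of $X_b$ and let $T_b\in\R^{q\times p}$ consist of the other rows. Then
\begin{equation}\label{eq:Fb}
F_b(w)=\frac{\|y_b\|\langle u_b,w\rangle}{\sqrt{\langle u_b,w\rangle^2+\|T_bw\|^2}}.
\end{equation}
Given $y_b$, these rows are independent Gaussian vectors with covariance $\Id-\theta\theta\T/(1+\|\theta\|^2)$. The rows of $T_b$ are centered, and $u_b$ has mean $\|y_b\|\theta/(1+\|\theta\|^2)$.

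For a set $I$ of $j$ batches, $L_I=\bigcap_{b\in I}\ker T_b$ is almost surely a line, because $jq=p-1$. Let $E_I$ be the event that
\begin{enumerate}
\item[(E1)] $1\le\|y_b\|\le2$ for all $b\in I$;
\item[(E2)] $L_I$ meets $U$ in a point $w_I$, and $\max_{b\in I}\|T_bv\|\ge\|v\|$ for all $v\perp w_I$;
\item[(E3)] $\|u_b\|\le1$ and $2\ell(w_I)\le\langle u_b,w_I\rangle\le3\ell(w_I)$ for all $b\in I$.
\end{enumerate}
Let $Z$ be the number of sets $I$ for which $E_I$ occurs.

\emph{Step 2: the mean of $Z$.} The density of $(T_b)_{b\in I}$ is at least $c$ times that of independent centered Gaussian entries with variance $1/(1+\|\theta\|^2)$. Under the latter law, the inequality in (E2) defines an event of positive probability that is invariant under rotations of $\R^p$. Given this event, $L_I$ is therefore uniformly distributed.

Given all $y_b$ and $T_b$, and assuming (E1), the $u_b$ with $b\in I$ are independent, with densities between $c$ and $C$ on the unit ball. Condition (E3) confines each of them to a slab of width $\ell(w_I)$ near the center of this ball. For large $K$ we obtain
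\begin{equation}\label{eq:mean}
c\int_U\ell(w)^jdw\le\Pb(E_I)\le C\bar\ell^{\,j},\qquad \E Z\ge c\int_U\frac{dw}{\|m(w)\|^j}.
\end{equation}
These constants are uniform for $\|\theta\|\le1$.

\emph{Step 3: Poisson approximation.} For $I\ne I'$, let $\phi$ be the angle between $L_I$ and $L_{I'}$. Take $b\in I'\setminus I$ and a unit vector $w\in L_I$. Then $\|T_bw\|\le\|T_b\|\sin\phi$, and $T_b$ is independent of $L_I$. H\"older's inequality gives
\begin{equation}\label{eq:angle}
\E\big[(\sin\phi)^{-1/2}\big]\le C.
\end{equation}
On $E_I\cap E_{I'}$, a vector $u_b$ with $b\in I\cap I'$ lies in two slabs. Their intersection with the unit ball has volume at most
\[
C\min\big(\bar\ell,\;\bar\ell^{\,2}/\sin\phi\big)\le C\bar\ell^{\,3/2}(\sin\phi)^{-1/2}.
\]
Hence $\Pb(E_I\cap E_{I'})\le C\bar\ell^{\,|I\cup I'|+1/2}$ for distinct intersecting sets $I,I'$.

Each $E_I$ is independent of the family of all $E_{I'}$ with $I\cap I'=\emptyset$. In this situation, which goes back to \cite{SB}, the Chen--Stein bound \cite[Theorem 1]{AGG} states that the total variation distance between $Z$ and $\mathrm{Poisson}(\E Z)$ is at most
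\[
\sum_{I\cap I'\ne\emptyset}\Pb(E_I)\Pb(E_{I'})+\sum_{I\cap I'\ne\emptyset,\;I\ne I'}\Pb(E_I\cap E_{I'}).
\]
There are at most $CK^i$ pairs with $|I\cup I'|=i$. So this expression is at most $C(K\bar\ell)^{2j}(K^{-1}+\bar\ell^{1/2})$, which tends to zero by (\ref{eq:small}).

\emph{Step 4: each event yields an optimum.} Suppose that $E_I$ occurs and write $\ell=\ell(w_I)$. For $b\in I$, formula (\ref{eq:Fb}) shows that $F_b$ takes its largest possible value $\|y_b\|$ at $w_I$. On the disc $\{w_I+v:v\perp w_I,\ \|v\|\le\ell\}$ we have $\ell\le\langle u_b,w_I+v\rangle\le4\ell$. At each boundary point, $\|T_bv\|\ge\ell$ for some $b\in I$. Therefore, on the boundary,
\[
\sum_{b\in I}\big(F_b(w_I)-F_b(w_I+v)\big)\ge1-\frac4{\sqrt{17}}>\frac1{50}.
\]
The other batches are independent of those in $I$. By Lemma \ref{lem:rest}, with conditional probability $1-o(1)$ their sum is continuous on the disc and differs from its value at $w_I$ by at most $1/50$. In that case $F$ attains its maximum over the disc in the interior. By scale invariance, this gives an optimal ray within angle $\bar\ell$ of $w_I$.

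The expected number of sets $I$ for which $E_I$ occurs and this argument fails is $o(1)\,\E Z$. Two sets can give the same ray only if $\sin\phi\le2\bar\ell$. By (\ref{eq:angle}) and the slab estimate of Step 2, the expected number of such pairs for which both events occur is at most $C(K\bar\ell)^{2j}\bar\ell^{1/2}=o(1)$. Thus at least $Z-o_{\Pb}(1+\E Z)$ optimal rays lie within angle $\bar\ell$ of $U$.

\emph{Step 5: the choice of $U$.} One of the two hemispheres $\pm\langle\theta,w\rangle>0$ carries at least half of $\int_O\|m\|^{-j}dw$. Let $U_K$ consist of the points of $O$ in that hemisphere that satisfy $\|m\|\ge K^{-1/(8j)}$ and have angular distance greater than $\bar\ell$ from $\Sp\setminus O$. By (\ref{eq:mean}) and monotone convergence, $\liminf\E Z\ge\Lambda$ for a suitable $c$. Pass to a subsequence along which $\E Z$ converges in $[0,\infty]$. If the limit is finite, then $n_K(O)\ge Z$ with probability $1-o(1)$. If it is infinite, then $n_K(O)\ge\E Z/2$ with probability $1-o(1)$. Together with Step 3, this proves (b).

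For $M=3$ we have $j=d$. Take $O=\Sp$. Since $\|m(w)\|$ is $\|\theta\|$ times the sine of the angle between $w$ and $\theta$, we get $\E Z\ge c\int_{U_K}\|m\|^{-d}dw\ge c\log K$. This proves the lower bound in (c).
\end{proof}

\section{Non-divisible case: BN has a single optimum}\label{sec:nondiv}

We first bound $\E n_K$ for arbitrary $q\ge1$, and use the non-divisibility afterwards. Write $G=\sum_bg_b$ and $Q=\sum_bQ_b$, so that $G$ and $-Q$ are the gradient and the Hessian of $F$ on $\Sp$. The next lemma says that, at a local maximum, one batch accounts for at most $q$ factors of the determinant.

\begin{lem}\label{lem:det}
If $K\ge d$ and $Q$ is positive definite, then
\[
\det Q\le C\sum_\alpha\prod_{b=1}^K\|Q_b\|^{\alpha_b},
\]
where $\alpha$ runs over the elements of $\{0,\dots,q\}^K$ with sum $d$.
\end{lem}

\begin{proof}
Order the batches so that $\|Q_1\|\ge\|Q_2\|\ge\cdots$. Let $x_1\ge x_2\ge\cdots$ list these norms, each repeated $q$ times. Let $i\le d$ and $k=\lceil i/q\rceil$. The quadratic forms of $Q_1,\dots,Q_{k-1}$ vanish on $\bigcap_{b<k}\ker B_b$, which has codimension at most $i-1$. By the min-max principle, the $i$-th largest eigenvalue of $Q$ is at most $\sum_{b\ge k}\|Q_b\|\le\sum_{l\ge i}x_l$. Hence
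\[
\det Q\le\prod_{i=1}^d\sum_{l\ge i}x_l\le\sum_{l_1,\dots,l_d\text{ distinct}}x_{l_1}\cdots x_{l_d}.
\]
The last inequality follows by summing successively over $l_d,\dots,l_1$. Each monomial $\prod_b\|Q_b\|^{\alpha_b}$ occurs at most $d!\,q^d$ times on the right.
\end{proof}

For fixed $w$, put $\tau=\sqrt{1+\|m\|^2}$ and $\zeta_b=\|\eta_b\|/\tau$. The variables $\rho_b\sim\chi_{q+1}$ and $\zeta_b\sim\chi_q$ are independent, and their law does not depend on $w$. Define
\[
f_b=\frac{\zeta_b}{\rho_b},\qquad H_b=\frac{(1+\rho_b+\zeta_b)^3}{\rho_b^2},\qquad \psi_b=\frac{H_b}{K+f_b},
\]
\[
A=\sum_{b=1}^K\zeta_bf_b,\qquad V=\sum_{b=1}^Kf_b^2,\qquad \lambda=\frac A{\sqrt V}.
\]

Let $\mathcal F$ be the $\sigma$-algebra generated by all $\rho_b$ and $\eta_b$. Given $\mathcal F$, we have $B_b=\tau^{-2}\eta_bm\T+B_b'$. Here the rows of the $B_b'$ are independent $\mathcal N(0,\Gamma)$ vectors, and $\Gamma=\Id-mm\T/\tau^2$ has eigenvalues in $[c,1]$. With $\xi_b=(B_b')\T\eta_b/\|\eta_b\|\sim\mathcal N(0,\Gamma)$, it follows that
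\begin{equation}\label{eq:G}
g_b=\zeta_bf_b\,m+\tau f_b\,\xi_b,\qquad G\mid\mathcal F\sim\mathcal N(Am,\tau^2V\Gamma).
\end{equation}

Let $\Pb_t$ be the Gaussian law obtained by conditioning further on $G=t$, where $\|t\|\le\min(1,\sqrt V)$. This conditioning does not affect $a_b$, $e_b'$ or the components of $B_b'$ orthogonal to $\eta_b$. It decreases the joint covariance matrix of the $\xi_b$, and it shifts their means to
\begin{equation}\label{eq:shift}
\E_t\xi_b=\frac{f_b(t-Am)}{\tau V},\qquad\text{so that}\qquad\|\E_t\xi_b\|\le1+\lambda\|m\|.
\end{equation}
The formulas for $s_b$ and $Q_b$ in Lemma \ref{lem:local} therefore give
\begin{equation}\label{eq:mom}
\big(\E_t\|Q_b\|^{2d}\big)^{1/(2d)}\le C(1+\lambda\|m\|)^2H_b.
\end{equation}

Let $\Pi(w)$ be the supremum of $\Pb_t(Q\succ0)$ over these $t$. By rotation invariance in $\R^q$, it is a function of $w$ and $(\rho_b,\zeta_b)_{b\le K}$ only. Using one copy of the latter variables for all $w$, we define for open $O\subset\Sp$
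\[
J(O)=(1+\lambda)^d\int_O\exp\big(-c_0\lambda^2\|m(w)\|^2\big)\sqrt{\Pi(w)}\,dw,
\]
where $c_0>0$ is a small constant. Polar coordinates around $\pm\theta$ show that $J(O)\le C$. Finally, put
\[
A'=\sum_{b>d}\zeta_bf_b,\qquad Y=\max(1,K/A')^d.
\]

\begin{lem}\label{lem:KR}
For large $K$ we have $\E Y^2\le C$ and
\begin{equation}\label{eq:KR}
\E n_K(O)\le C\sum_\alpha\E\Big[Y\,J(O)\prod_{b=1}^l\big(K\psi_b^{\alpha_b}\big)\Big].
\end{equation}
The sum runs over the partitions $d=\alpha_1+\dots+\alpha_l$ with $q\ge\alpha_1\ge\dots\ge\alpha_l\ge1$.
\end{lem}

\begin{proof}
We first check that all critical points of $F$ on $\Sp$ are almost surely nondegenerate. If all $\eta_b$ vanish at a point $w$ of the domain, then $T_bw=0$ for all $b$, with $T_b$ as in (\ref{eq:Fb}). For $K\ge p$ there is almost surely no such point. If some $\eta_b$ is nonzero, then varying $B_b$, with $X_bw$ and $y_b$ fixed, moves $G$ in every direction. So the gradient, as a function of $w$ and the data jointly, is transversal to the zero section on the open set where some $\eta_b\ne0$. The data have a density, and the claim follows from the parametric form of Sard's theorem.

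Put $h(w)=\varepsilon\min(1,\sqrt{V(w)})$ for $0<\varepsilon\le1$. Almost surely, this function is positive and continuous on the domain. Let $v_d$ be the volume of the unit ball of $\R^d$. By the inverse function theorem, a neighborhood of each local maximizer contributes $1$ to the limit in
\[
n_K(O)\le\liminf_{\varepsilon\to0}\int_O\frac{\mathbf 1\{\|G\|\le h,\ Q\succ0\}\,\det Q}{v_dh^d}\,dw .
\]
We take expectations, use Fatou's lemma, and condition on $\mathcal F$ for each $w$. Let $\|t\|\le h$. By (\ref{eq:G}), the conditional density of $G$ at $t$ is at most $CV^{-d/2}\exp(-c\lambda^2\|m\|^2)$. By Lemma \ref{lem:det}, H\"older's inequality and (\ref{eq:mom}),
\[
\E_t\big[\mathbf 1\{Q\succ0\}\det Q\big]\le C\sqrt{\Pi(w)}\,(1+\lambda\|m\|)^{2d}\sum_\alpha\prod_bH_b^{\alpha_b}.
\]
We absorb the polynomial factor into the exponential and obtain
\[
\E n_K(O)\le C\sum_\alpha\E\Big[\frac{J(O)}{(A+\sqrt V)^d}\prod_bH_b^{\alpha_b}\Big],
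\]
with $\alpha$ as in Lemma \ref{lem:det}. The batches are exchangeable, and a partition with $l$ parts corresponds to at most $K^l$ such $\alpha$. Since
\[
A+\sqrt V\ge A'+f_b\ge\min(1,A'/K)\,(K+f_b)
\]
for every $b$, we arrive at (\ref{eq:KR}).

For the bound on $Y$, let $n=K-d\ge8d$. The inequality of arithmetic and geometric means and Jensen's inequality give
\[
\E\big[(n/A')^{2d}\big]\le\Big(\E\big[(\zeta_1f_1)^{-2d/n}\big]\Big)^n\le\Big(\E\big[\rho_1^{1/4}\zeta_1^{-1/2}\big]\Big)^{8d}<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}(c)]
For $1\le r\le q$, let $\nu_r$ be the law of $(\rho_b,\zeta_b)$ weighted by $K\psi_b^r$. Inserting the $\chi$ densities yields
\begin{equation}\label{eq:nu}
\nu_r(d\rho,d\zeta)\le C\,\frac{\rho^{q-r}\zeta^{q-1}}{(K\rho+\zeta)^r}\,e^{-(\rho^2+\zeta^2)/4}\,K\,d\rho\,d\zeta .
\end{equation}
There are three cases.
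\begin{enumerate}
\item[(N1)] If $r=q=1$, the total mass of $\nu_r$ is $O(\log K)$.
\item[(N2)] If $r=1<q$, then $\nu_r$ is dominated, for all $K$, by the finite measure $C\rho^{q-2}\zeta^{q-1}e^{-(\rho^2+\zeta^2)/4}d\rho\,d\zeta$.
\item[(N3)] If $2\le r\le q$, substitute $x=K\rho$. The right-hand side of (\ref{eq:nu}) becomes the finite measure $C\zeta^{q-1}(x+\zeta)^{-r}e^{-\zeta^2/4}dx\,d\zeta$, multiplied by the bounded factor $(x/K)^{q-r}e^{-x^2/(4K^2)}$. For $r<q$ this factor tends to zero pointwise, so the mass of $\nu_r$ tends to zero.
\end{enumerate}
In (\ref{eq:KR}) we have $J\le C$, and $Y$ is independent of the first $d$ batches. So each term is at most $C$ times the product of the masses of $\nu_{\alpha_1},\dots,\nu_{\alpha_l}$. This is $O(1)$ for $q\ge2$ and $O((\log K)^d)$ for $q=1$.
\end{proof}

\begin{lem}\label{lem:away}
Let $O_K=\{w\in\Sp:\|m(w)\|>K^{-2/5}\}$. If $q$ does not divide $d$, then $\E n_K(O_K)\to0$.
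\end{lem}

\begin{proof}
The assumption implies $q\ge2$. By (N2) and (N3), a partition with a part strictly between $1$ and $q$ contributes $o(1)$ to (\ref{eq:KR}). Every other partition has $k\ge0$ parts equal to $q$, followed by parts equal to $1$. \emph{Since $q$ does not divide $d$, we have $kq<d$.}

For such a partition, we integrate the first $l$ batches against $\nu_{\alpha_1},\dots,\nu_{\alpha_l}$ and apply dominated convergence with the measures in (N2) and (N3). Since $J\le C$ and $\E Y^2\le C$, it suffices to prove that $J(O_K)\to0$ almost surely in the following situation:
\begin{itemize}
\item for $b\le k$, we have $\rho_b=x_b/K$, with $x_b,\zeta_b>0$ fixed;
\item for $k<b\le l$, the values $\rho_b,\zeta_b>0$ are fixed;
\item the pairs $(\rho_b,\zeta_b)$ with $b>l$ form an infinite independent sequence with the original law.
\end{itemize}
As $q\ge2$, we have $\E\rho_b^{-2}<\infty$. By the strong law of large numbers, each of
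\[
A_0=\sum_{b=k+1}^K\zeta_bf_b,\qquad V_0=\sum_{b=k+1}^Kf_b^2,\qquad\sum_{b=k+1}^KH_b
\]
is asymptotic to a positive multiple of $K$. Fix a realization with this property. From now on, constants may depend on it and on the fixed values.

If $k=0$, then $\lambda\asymp\sqrt K$, so that $J(O_K)\le CK^{d/2}\exp(-cK^{1/5})\to0$.

If $k\ge1$, then $A\asymp K$ and $V\asymp K^2$, so $\lambda$ is bounded. It therefore suffices to show that $\Pi(w)\to0$ for each fixed $w$ with $m(w)\ne0$. The following estimates refer to $\Pb_t$ and are uniform in $\|t\|\le1$. Their constants may also depend on $w$.

First, one of the batches $1,\dots,k$ has a large gradient. By (\ref{eq:G}),
\[
\sum_{b\le k}g_b=t-A_0m-\tau\sum_{b>k}f_b\xi_b .
\]
By (\ref{eq:shift}), the vector $\tau\sum_{b>k}f_b\xi_b$ has mean $V_0(t-Am)/V=O(1)$, and its covariance is at most $\tau^2V_0\,\Id$. It is thus $O_{\Pb}(\sqrt K)$, whereas $A_0\|m\|\asymp K$. Let $b_*\le k$ maximize $\|g_b\|$. Then, with probability $1-o(1)$,
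\begin{equation}\label{eq:force}
\|g_{b_*}\|/\rho_{b_*}\ge cK^2.
\end{equation}

Second, since $kq<d$, we can choose a unit vector $v\in\bigcap_{b\le k}\ker B_b$ as a measurable function of the $B_b$. Put $Q'=\sum_{b>k}Q_b$. Lemma \ref{lem:local}(ii) gives
\begin{equation}\label{eq:Qv}
\langle v,Qv\rangle=\langle v,Q'v\rangle,\qquad Qv=\sum_{b\le k}\langle a_b,v\rangle\frac{g_b}{\rho_b}+Q'v .
\end{equation}
By (\ref{eq:mom}), $\|Q'\|=O_{\Pb}(K)$ and $\|Q\|=O_{\Pb}(K^2)$. If $Q$ is positive definite, then
\[
\|Qv\|^2\le\|Q\|\langle v,Qv\rangle\le\|Q\|\,\|Q'\|=O_{\Pb}(K^3).
\]
Hence $\Pb_t(Q\succ0)\le\Pb_t(\|Qv\|\le K^{7/4})+o(1)$.

Now condition on all $B_b$, which determines $v$, $b_*$ and the $g_b$. Then condition on all $e_b'$ and on the $a_b$ with $b\ne b_*$. By (\ref{eq:Qv}), $Qv$ is a fixed vector plus a standard Gaussian multiple of $g_{b_*}/\rho_{b_*}$. On the event (\ref{eq:force}), the conditional probability of $\|Qv\|\le K^{7/4}$ is therefore $O(K^{-1/4})$. This shows that $\Pi(w)\to0$.
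\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By Lemma \ref{lem:away}, it remains to examine the two caps that make up $\Sp\setminus O_K$. Let $w=\theta/\|\theta\|$. The cap around $w$ consists of the directions of $w+v$, with $v\perp w$ and $\|v\|\le\delta$, for some $\delta\asymp K^{-2/5}$. We apply Lemma \ref{lem:local} at $w$, where $m=0$, and recall that $q\ge2$.

Part (iii) with $r=11/4$ shows that $\delta\omega_b\le1/2$ for all $b$, except with probability at most $CK\delta^{11/4}=O(K^{-1/10})$. The variable
\[
\mathbf 1\{\delta\omega_b\le1/2\}\sup_{\|v\|\le\delta}\big\|\nabla_v^2F_b(w+v)+Q_b\big\|
\]
tends to zero almost surely and is bounded by the integrable variable $C\|y_b\|\omega_b^2$. So its mean tends to zero. Moreover, $\E Q_b=\kappa\|\theta\|\,\Id$. Markov's inequality and the law of large numbers give
\[
\sup_{\|v\|\le\delta}\big\|K^{-1}\nabla_v^2F(w+v)+\kappa\|\theta\|\,\Id\big\|\to0\quad\text{in probability.}
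\]
Thus, with probability $1-o(1)$, the function $F(w+v)$ is strictly concave on the ball $\|v\|\le\delta$ and satisfies
\[
F(w+v)\le F(w)+\|G\|\,\|v\|-cK\|v\|^2 .
\]
The $g_b$ are centered and have finite variance, so $\|G\|=O_{\Pb}(\sqrt K)$. The maximizer over the ball therefore has norm $O_{\Pb}(K^{-1/2})$. With probability $1-o(1)$ it is an interior point, and then it is the only critical point in the cap. Since $F$ is odd, the only critical point in the opposite cap is a strict local minimizer of $F$. Hence $n_K=1$ with probability tending to one.
\end{proof}

\end{document}
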